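\documentclass[sigconf,nonacm]{acmart}

\usepackage{algorithm}
\usepackage{algpseudocode}

\begin{document}

\title{Single-view Graph Contrastive Learning is Provably a Bayes-optimal Recommender}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\emb}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\mA}{\bar{\mathbf{A}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\gcl}{\mathcal{L}_{\mathrm{GCL}}}
\newcommand{\bpr}{\mathcal{L}_{\mathrm{BPR}}}

\begin{abstract}
Graph recommenders learn from a handful of interactions per user, with encoders that contain no nonlinearity. Yang et al.\ observed that their ranking loss can be traded for a single-view graph contrastive learning (GCL) loss, and supported this with inequalities between the two losses. Such inequalities do not say what either model learns, or whether a better recommender exists.

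We answer both questions on random interaction graphs of constant average degree. In a general latent-variable model, everywhere above the Kesten--Stigum threshold, we identify the embeddings learned by a regularized single-view GCL loss as the whitening penalty tends to zero. They are a fixed point of linear propagation without self-loops, and their error is given by an explicit recursion that does not depend on the latent distribution. In the Gaussian latent factor model, no algorithm of any architecture or running time has smaller error. A closed-form read-out of the embeddings recovers the posterior interaction probabilities and attains the optimal AUC. At and below the threshold, no algorithm beats chance in that model. Training is a convex program, and a suitably regularized BPR loss at high temperature learns the same embeddings.
\end{abstract}

\maketitle

\section{Introduction}

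A graph recommender (GR) embeds the nodes of a user-item graph and ranks items by inner products. The standard design is LightGCN \cite{lightgcn}, a linear propagation without self-loops, trained with the BPR loss \cite{bpr}. Yang, Zhang, Guo and Huang \cite{source} argue that this design is a form of single-view graph contrastive learning (GCL). They bound BPR from both sides by versions of the COLES loss \cite{coles}, and find experimentally that COLES with debiasing terms trains a competitive recommender. They explain the missing nonlinearity through a comparison of signal-to-noise ratios due to Wei et al.\ \cite{wei}.

The questions behind that work concern predictions. \emph{What does a contrastive loss learn from a sparse graph? How much accuracy is lost by giving up nonlinearity and a dedicated ranking loss?} Bounds between loss values cannot settle them. Neither can consistency theorems for graphs of growing degree, because with a bounded number of interactions per user every method keeps a non-vanishing error. One has to compute this error exactly, both for the trained model and for the best possible algorithm. We do so, and in the Gaussian latent factor model the two errors are equal:

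\textbf{\emph{Single-view GCL is an asymptotically Bayes-optimal recommender, at every constant degree at which recommendation is possible.}}

Our results are the following.

\begin{itemize}
\item We determine the embeddings learned by a COLES-type loss in a general latent-variable model, and give their exact error (Theorem \ref{the:main}). Any embedding dimension at least the latent rank works. In full dimension, training is a convex program.

\item In the Gaussian latent factor model, we prove that these embeddings attain the Bayes risk and, after an explicit read-out, the optimal AUC (Theorem \ref{the:bayes}). The comparison class contains all functions of the graph, and hence all nonlinear GNNs. Since GCL has the same error in every model with the same parameters, the Gaussian model is the least favorable one.

\item We prove that GR and GCL are equivalent at the level of learned embeddings. With matching regularizers and a high temperature, BPR produces the same embeddings up to an isometry, and is therefore optimal too (Theorem \ref{the:bpr}).
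\end{itemize}

\noindent\textbf{Outline.} Section \ref{sec:rel} reviews earlier work, and Section \ref{sec:pre} defines the model and the losses. Section \ref{sec:theory} states the results, first for encoders and then for loss functions. All proofs are in Appendix \ref{app:proofs}. The paper is theoretical and reports no experiments.

\section{Related Work}\label{sec:rel}

\noindent\textbf{Graph Contrastive Learning.} COLES \cite{coles} adds negative pairs to Laplacian eigenmaps. HaoChen et al.\ \cite{haochen} relate a population contrastive loss to the eigenfunctions of the positive-pair operator. For embeddings trained on one random graph, Davison and Austern \cite{davison} and Davison, Morgan and Ward \cite{node2vec} prove limit theorems when the degree diverges. At constant degree the learned embedding stays far from the population eigenfunctions, and our task is to describe the difference.

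\noindent\textbf{Graph Recommender.} Besides \cite{source}, Shen et al.\ \cite{gfcf} interpret graph recommenders as low-pass filters, and Sankagiri et al.\ \cite{sankagiri} prove convergence of factorized gradient descent on comparison data from a warm start. These works do not compute the Bayes risk.

\noindent\textbf{Inference on Sparse Graphs.} The quadratic form in our loss is the Bethe Hessian of Saade, Krzakala and Zdeborov\'a \cite{saade}. The parameter value that we use was proposed for block models, on heuristic grounds, by Dall'Amico, Couillet and Tremblay \cite{dallamico}. Rigorous work at constant degree counts outliers and proves weak recovery, meaning some positive correlation with the truth \cite{mrw,stephan,dong}. Optimal accuracy is known for two symmetric communities, where it is reached by nonlinear belief propagation after a separate initialization \cite{mns,yu}. In dense spiked matrices with a Gaussian prior, principal component analysis is optimal \cite{lelarge}. We know of no earlier proof that the minimizer of a contrastive or spectral objective attains the Bayes risk at constant degree.

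Linear estimators on trees go back to Kesten and Stigum \cite{ks} and Evans et al.\ \cite{ekps}, and Gaussian broadcasting is studied in \cite{mrs,emp}. Lemma \ref{lem:tree} and the oracle lower bound are standard in this literature. The new step is to show that training finds the tree estimator. It rests on Lemma \ref{lem:pos}, a relative of an inequality that Fan and Montanari \cite[Theorem 5.1]{fan} prove for Erd\H{o}s--R\'enyi graphs and Bethe parameters below $1/\sqrt d$. We need parameters above $1/\sqrt d$, and use a different argument. It borrows the idea of tracking an inverse under low-rank updates from Batson, Spielman and Srivastava \cite{bss}, and the idea of decorrelating by weak side information from Montanari \cite{pinning}.

\section{Preliminaries}\label{sec:pre}

The graph $G$ has $n$ nodes, degrees $d_v$ and Laplacian $\mathbf L$. An embedding $\emb\in\Real^{n\times p}$ has rows $e_v$ and mean row $\bar e$. The Euclidean norm is $|\cdot|$. For vector-valued functions on the nodes, $\langle f,g\rangle=\frac1n\sum_v f_v^Tg_v$ and $\|f\|^2=\langle f,f\rangle$. The letter $C$ denotes constants independent of $n$.

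\subsection{The interaction model}

Each node is independently a user with probability $\alpha\in(0,1)$, and an item otherwise. It has a hidden variable $z_v$, drawn independently from a distribution that depends on its side. Given these, a user $u$ and an item $i$ interact independently with probability
\begin{equation}
 \min\{1,\;c\,\kappa(z_u,z_i)/n\}.
\end{equation}
The kernel $\kappa\ge0$ is square integrable, and averages to one over either argument. Algorithms see $G$ and the sides. The limiting mean degrees are $d_U=c(1-\alpha)$ and $d_I=c\alpha$, and we put $d=\sqrt{d_Ud_I}$.

Write the singular value decomposition
\begin{equation}\label{eq:svd}
 \kappa(z,z')=1+\sum_{k\ge1}\theta_k\,\xi_k(z)\,\xi_k'(z'),
\end{equation}
with $\theta:=\theta_1=\dots=\theta_r>\theta_{r+1}\ge\cdots$. The \emph{latent factor} $x_v\in\Real^r$ lists the first $r$ singular functions at $z_v$. It has mean zero and identity covariance on each side. We require $0<\theta<1$ and $\Ex|x_v|^4<\infty$.

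The main example is the \emph{Gaussian latent factor model}. Here $z_v=x_v\sim N(0,\bI_r)$ and
\begin{equation}\label{eq:mehler}
 \kappa(x,y)=\frac{1}{(1-\theta^2)^{r/2}}
 \exp\frac{2\theta x^Ty-\theta^2|x|^2-\theta^2|y|^2}{2(1-\theta^2)}.
\end{equation}
The log-rate is an inner product plus a user bias and an item bias. By Mehler's formula, (\ref{eq:svd}) is the Hermite expansion, with singular values $\theta,\theta^2,\dots$

Let $u$ be a uniform user and $i,j$ uniform items, and write $\kappa_{ui}=\kappa(z_u,z_i)$. We evaluate scores $s=s(G)$ by
\begin{align*}
 \mathrm{Risk}(s)&=\Ex\,(s_{ui}-x_u^Tx_i)^2,\\
 \mathrm{AUC}(s)&=\Ex\,\kappa_{ui}\big(\mathbf 1\{s_{ui}>s_{uj}\}+\tfrac12\mathbf 1\{s_{ui}=s_{uj}\}\big).
\end{align*}
The second quantity is the probability that a fresh interaction outranks a random item.

\subsection{Single-view GCL}

Define the matrix $\bH$, on $G$ or on any locally finite graph, by
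\begin{equation}\label{eq:H}
 \bH_{vv}=1+\frac{\theta^2d_v}{1-\theta^2},\qquad
 \bH_{uv}=-\frac{\theta}{1-\theta^2}\quad(u\sim v),
\end{equation}
with all other entries zero. Let
\[
 Q(\emb)=\langle\emb,\bH\emb\rangle+\theta c\,|\bar e|^2 .
\]
This is the COLES loss plus a degree-dependent norm term:
\begin{equation}
\begin{split}
 nQ(\emb)={}&\frac{\theta}{1-\theta^2}\big[\Tr(\emb^T\mathbf L\emb)-\beta\Tr(\emb^T\mathbf L^-\emb)\big]\\
 &+\sum_v\Big(1+\theta c-\frac{\theta d_v}{1+\theta}\Big)|e_v|^2.
\end{split}
\end{equation}
Here $\beta=c(1-\theta^2)$, and $\mathbf L^-=\bI-\frac1n\mathbf 1\mathbf 1^T$ is, up to scale, the expected Laplacian of uniformly sampled negative pairs. To prevent collapse we add the whitening penalty
\begin{equation}
\begin{split}
 \Omega(\emb)&=\|\tfrac1n\emb^T\emb-\bI_p\|_F^2-p\\
 &=\frac1{n^2}\sum_{u,v}(e_u^Te_v)^2-\frac2n\sum_v|e_v|^2 .
\end{split}
\end{equation}
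The training problem is to minimize
\begin{equation}\label{eq:gcl}
 \gcl=Q+\varepsilon\Omega
 \quad\text{subject to}\quad \frac1n\sum_v|e_v|^4\le B.
\end{equation}
We call embeddings that satisfy the constraint \emph{feasible}. The constraint relaxes the unit norms assumed in \cite{source}. For $p=n$, problem (\ref{eq:gcl}) is convex in the Gram matrix $\emb\emb^T$, and can be solved to any fixed accuracy in polynomial time.

\subsection{LightGCN and BPR}

LightGCN outputs $\emb=\mathbf P\emb^{(0)}$, where $\mathbf P$ is a polynomial in the normalized adjacency matrix $\tilde{\mathbf A}$. If $\mathbf P$ is invertible, as $\bI+\tilde{\mathbf A}+\tilde{\mathbf A}^2$ is, then optimizing $\emb^{(0)}$ is the same as optimizing $\emb$. Let
\[
 f_\tau(y)=2\tau\big[\ln(1+\exp(-y/\tau))-\ln2\big]
\]
be the BPR link at temperature $\tau$. Over feasible $\emb$ we consider
\begin{equation}\label{eq:bpr}
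\begin{split}
 \bpr={}&\frac{2\theta}{(1-\theta^2)n}\sum_{(u,i)\in G}\Ex_j\,f_\tau(e_u^Te_i-e_u^Te_j)\\
 &+\frac1n\sum_v\bH_{vv}|e_v|^2+\mu\big(|\bar e_U|^2+|\bar e_I|^2\big)+\varepsilon\Omega .
\end{split}
\end{equation}
The item $j$ is uniform, and $\bar e_U,\bar e_I$ are the mean user and item embeddings. The second term is weight decay, charged per node and per interaction.

\section{Theoretical Analysis}\label{sec:theory}

Unless stated otherwise, we work above the Kesten--Stigum threshold.

\begin{assumption}\label{ass:ks}
$d\theta^2>1$.
\end{assumption}

Theorem \ref{the:lower} shows that this assumption is necessary in the Gaussian model. The degree need not be large.

\subsection{The optimal encoder is linear}

Around a typical node, $G$ converges to a Galton--Watson tree $T$ with root $o$ \cite{bjr}. Users have $\mathrm{Poisson}(d_U)$ children and items have $\mathrm{Poisson}(d_I)$ children. Given $T$ and the sides, the hidden variables form a Markov chain with transition density $\kappa$. In particular,
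\begin{equation}\label{eq:cov}
 \Ex[x_ux_v^T\mid T]=\theta^{\dist(u,v)}\,\bI_r .
\end{equation}

Suppose an oracle reveals the factors on the sphere $S_R$ of radius $R$ around $o$. Let
\[
 m_o^R=\sum_{w\in S_R}h_R(w)\,x_w
\]
be the best linear estimator of $x_o$ given $T$, and let $q_o^R\bI_r$ be its covariance. By (\ref{eq:cov}), $h_R$ and $q_o^R$ depend only on $T$ and $\theta$.

\begin{lemma}\label{lem:tree}
The following hold with or without Assumption \ref{ass:ks}.
\begin{enumerate}
\item[(a)] The value $q_o^R$ is obtained from $q=1$ on $S_R$ by the recursion
\begin{equation}\label{eq:rec}
 \frac{q_v}{1-q_v}=\sum_{w\text{ child of }v}\frac{\theta^2q_w}{1-\theta^2q_w}.
\end{equation}
It decreases to a limit $q_o$, and $|h_R|\to0$ boundedly.
\item[(b)] Let $q_U$ and $q_I$ be the means of $q_o$ for a user root and an item root. Both are positive if $d\theta^2>1$, and both are zero otherwise.
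\item[(c)] At each node, $m_v^R$ converges in $L^4$ to some $m_v$, and
\begin{equation}\label{eq:prop}
 m_v=\frac{\theta}{1+\theta^2(d_v-1)}\sum_{u\sim v}m_u .
\end{equation}
Moreover $\Ex[m_om_o^T\mid T]=q_o\bI_r$ and $\Ex[m_o\mid T,z_o]=q_ox_o$.
\end{enumerate}
\end{lemma}

Equation (\ref{eq:prop}) says that $\bH m=0$. It is a LightGCN layer with a different degree normalization: it has no self-loop, no weight matrix and no activation.

On $G$, we define $m_v^R$ and $q_v^R$ by the same formulas. We set both to zero if the $R$-ball of $v$ is not a tree, and also reset $m_v^R$ to zero if its norm exceeds $R$. An algorithm can compute $q_v^R$ but not $m_v^R$, which involves hidden factors. The oracle limits what any recommender can achieve.

\begin{theorem}\label{the:lower}
In the Gaussian model with any parameters, every sequence of scores $s(G)$ satisfies
\[
 \liminf_{n\to\infty}\mathrm{Risk}(s)\ge r(1-q_Uq_I).
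\]
If $d\theta^2\le1$, then also $\mathrm{AUC}(s)\to1/2$.
\end{theorem}

\subsection{The contrastive loss learns the optimal encoder}

We now show that training, which sees no hidden variable, recovers $m$. Since $\bH m=0$, it is natural to try eigenvector perturbation. This fails because $\bH$ has no spectral gap: a star component with $D$ leaves contributes a positive eigenvalue of at most $1/(\theta^2D)$. Such eigenvectors are localized, and the constraint in (\ref{eq:gcl}) is there to exclude them.

Let $\mA$ be the symmetric matrix with entries $c\kappa_{ui}/n$ on user-item pairs and zero elsewhere. With high probability its Frobenius norm is below a constant $C_0$. Call a sequence of random embeddings $g=g^{(n)}$ \emph{tame} if $(1+d_v)|g_v|^2$ is uniformly integrable for a uniform node $v$, and $g=0$ whenever $\|\mA\|_F>C_0$. It may depend on the graph and the hidden variables in any way.

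\begin{lemma}\label{lem:pos}
Let $g$ be tame.
\begin{enumerate}
\item[(a)] $\liminf_n\Ex\langle g,(\bH+\theta\mA)g\rangle\ge0$.
\item[(b)] If $\Ex\langle g,(\bH+\theta\mA)g\rangle\to0$ and $\Ex\|\mA g\|^2\to0$, then $\Ex\|g\|^2\to0$.
\end{enumerate}
\end{lemma}

The matrix $\mA$ depends on hidden variables, so it cannot appear in a loss. In the appendix we remove it one mode of (\ref{eq:svd}) at a time. Negative sampling handles the constant mode, and a correction built on the tree handles the modes $k>r$. What remains is the span of $m$.

Call a sequence of feasible embeddings \emph{$\varepsilon$-trained} if
\[
 \gcl(\emb)\le-\varepsilon r+\varepsilon^2
\]
with probability tending to one. By \emph{the limit} we mean that $n\to\infty$ first, and then $\varepsilon\to0$ and $R\to\infty$ in any manner. Put $\bar q=\alpha q_U+(1-\alpha)q_I$.

\begin{theorem}\label{the:main}
Consider any model of Section \ref{sec:pre} that satisfies Assumption \ref{ass:ks}. Fix $B>\Ex|m_o|^4/\bar q^2$, and let $p=p(n)\ge r$. Then minimizers of (\ref{eq:gcl}) up to additive error $\varepsilon^2/2$ are $\varepsilon$-trained. All $\varepsilon$-trained embeddings satisfy, in the limit,
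\begin{equation}\label{eq:main}
 \Ex\min_{O^TO=\bI_r}\ \frac1n\sum_v\big|\sqrt{\bar q}\,e_v-Om_v^R\big|^2\longrightarrow0,
\end{equation}
where $O\in\Real^{p\times r}$. Consequently the scores $s_{ui}=\bar q\,e_u^Te_i$ satisfy
\begin{equation}\label{eq:risk}
 \mathrm{Risk}(s)\longrightarrow r(1-q_Uq_I).
\end{equation}
\end{theorem}

The right side of (\ref{eq:risk}) depends only on $d_U,d_I,\theta$ and $r$. To rank items by interaction probability, we also use the confidence $q_v^R$ of each node. Let
\begin{equation}\label{eq:readout}
\begin{split}
 \Phi(y,y',q,q')={}&(1-\theta^2qq')^{-r/2}\\
 &\times\exp\frac{2\theta y^Ty'-\theta^2q'|y|^2-\theta^2q|y'|^2}{2(1-\theta^2qq')}.
\end{split}
\end{equation}

\begin{algorithm}
\caption{Recommendation by single-view GCL}\label{alg:main}
\begin{algorithmic}[1]
\Require The graph $G$, model parameters $\alpha,c,\theta,r$, and $B,\varepsilon,R$.
\State Minimize (\ref{eq:gcl}) up to error $\varepsilon^2/2$. \Comment{Training}
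\State Compute each $q_v^R$ with (\ref{eq:rec}).
\State Set $s_{ui}=\bar q\,e_u^Te_i$. \Comment{Prediction}
\State Set $\hat\kappa_{ui}=\Phi(\sqrt{\bar q}\,e_u,\sqrt{\bar q}\,e_i,q_u^R,q_i^R)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{the:bayes}
In the Gaussian model, under the conditions of Theorem \ref{the:main}, Algorithm \ref{alg:main} is Bayes-optimal in the limit:
\begin{enumerate}
\item[(a)] $\mathrm{Risk}(s)-\inf_{s'}\mathrm{Risk}(s')\to0$;
\item[(b)] $\hat\kappa_{ui}-\Ex[\kappa_{ui}\mid G]\to0$ in probability, for a uniform pair $(u,i)$;
\item[(c)] $\sup_{s'}\mathrm{AUC}(s')-\mathrm{AUC}(\hat\kappa)\to0$.
\end{enumerate}
Here $s'$ ranges over all functions of the graph. The same holds for any $\varepsilon$-trained embedding computed from $G$.
\end{theorem}

In this model, then, nonlinear message passing gains nothing, and there is no gap between statistical and computational limits at any rank $r$. For other latent distributions a specialized method may do better. By Theorems \ref{the:lower} and \ref{the:main}, however, no method has a smaller limiting risk than GCL in all models with given $d_U,d_I,\theta,r$.

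\subsection{The two loss functions learn the same embeddings}

\begin{theorem}\label{the:bpr}
In the setting of Theorem \ref{the:main}, fix $\varepsilon>0$. If $\mu\ge\mu_0(\varepsilon)$ and $\tau\ge\tau_0(\varepsilon,\mu)$, then the minimizers of $\bpr$ are $\varepsilon$-trained. They therefore satisfy (\ref{eq:main}) and (\ref{eq:risk}), and Theorem \ref{the:bayes} in the Gaussian model. In the limit they agree with the minimizers of $\gcl$ up to an isometry.
\end{theorem}

The constants $\mu_0$ and $\tau_0$ do not depend on $n$. In this regime, the interchangeability proposed in \cite{source} holds for the predictions themselves.

\section{Conclusion}

We identified what a single-view contrastive loss learns on a graph of constant degree, and proved that it is optimal among all recommenders in the Gaussian latent factor model. The results have limits. The model gives all nodes on one side the same expected degree, the loss uses $c$ and $\theta$ as hyperparameters, and the convergence comes without a rate. We study global minimizers, and BPR only at high temperature. Heavy-tailed popularity and BPR at a fixed temperature are natural next cases.

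\appendix

\section{Proofs}\label{app:proofs}

We use the following standard facts \cite{bjr,aldous}. The average over $G$ of a bounded function of the $R$-ball and its hidden variables converges in probability to its expectation on $T$. Ball sizes have bounded moments, so changing $o(n)$ edges affects $o(n)$ balls. Local limits are unimodular. In particular, a property that holds almost surely at the root holds at every node.

\subsection{Proof of Lemma \ref{lem:tree}}

Fix $T$, and let $\gamma$ be the scalar Gaussian Markov chain on $T$ with covariance $\theta^{\dist}$. Its density shows that, for a finite set $F$, the block $\bH_{FF}$ is the inverse of the conditional covariance of $\gamma_F$ given all other values. Thus $\bH_{FF}\succ0$, and $\mathrm{Cov}((\bH\gamma)_v,\gamma_w)=\mathbf 1\{v=w\}$. By (\ref{eq:cov}), second moments of linear functions of $x$ can be computed with $\gamma$. We write $\hat\gamma^R,\hat\gamma$ for the analogues of $m^R,m$.

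(a) Given $\gamma$ on $S_R$, the subtree below $v$ contributes a likelihood $\exp(\eta_v\gamma_v-a_v\gamma_v^2/2)$. Integrating over the children $w$ of $v$ gives
\begin{equation}\label{eq:bp}
\begin{gathered}
 a_v=\sum_w\theta t_wa_w,\qquad \eta_v=\sum_wt_w\eta_w,\\
 t_w=\frac{\theta}{1+(1-\theta^2)a_w}.
\end{gathered}
\end{equation}
For $w\in S_R$ we read $t_wa_w$ as $\theta/(1-\theta^2)$ and $t_w\eta_w$ as $\theta\gamma_w/(1-\theta^2)$. Given $\gamma_v$, we have $\eta_v\sim N(a_v\gamma_v,a_v)$. Hence $\hat\gamma^R_o=\eta_o/(1+a_o)$ and $q_o^R=a_o/(1+a_o)$, which gives (\ref{eq:rec}).

By the Markov property, $\hat\gamma_o^R$ is the projection of $\gamma_o$ on the closed span of the values at distance at least $R$. These spaces decrease. So $q_o^R$ decreases, and $\hat\gamma_o^R$ converges to the projection $\hat\gamma_o$ on their intersection. Conditioning on the ball of radius $R-1$ gives
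\[
 (1-\theta^2)|h_R|^2\le\Ex(\hat\gamma_o^R-\hat\gamma_o^{R-1})^2=q_o^{R-1}-q_o^R\to0 .
\]
From now on, $a_v$ and $t_v$ denote the limits as $R\to\infty$.

(b) Suppose $d\theta^2>1$. For even $k$, let $Y_k=(d\theta)^{-k}\sum_{v\in S_k}\gamma_v$. Averaging over $T$ with the side of the root fixed, $\Ex Y_k\gamma_o=1$. Grouping pairs by the depth of their last common ancestor gives $\Ex Y_k^2\le C\sum_j(d\theta^2)^{-j}$. Cauchy--Schwarz then bounds $\Ex q_o^k$ below, uniformly in $k$.

Conversely, (\ref{eq:bp}) gives $\Ex a_U\le d_U\theta^2\Ex a_I$ and $\Ex a_I\le d_I\theta^2\Ex a_U$, where the subscript is the side of the root. These means are finite, and the inequalities are strict unless $a$ vanishes. So $a=0$ if $d\theta^2\le1$.

(c) The intersection in (a) does not depend on the root, and $(\bH\gamma)_v$ is orthogonal to it. Therefore $\bH\hat\gamma=0$, and hence $\bH m=0$. The two moment identities follow from (\ref{eq:cov}) and $\Ex[x_w\mid T,z_o]=\theta^{\dist(o,w)}x_o$.

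In breadth-first order, $x_o$ and the differences $x_v-\theta x_{\mathrm{parent}(v)}$ are martingale increments. Their fourth moments are bounded and their variances are bounded below. By the inequalities of Burkholder and Minkowski, the $L^4$ norm of any linear combination is at most $C$ times its $L^2$ norm. This gives convergence in $L^4$. \qed

\subsection{Correctors for the weaker modes}

For each $k$ with $\theta_k>0$, let $\phi_k^\pm$ equal $\xi_k/\sqrt{2\alpha}$ on users and $\pm\xi'_k/\sqrt{2(1-\alpha)}$ on items. These functions are orthonormal. Let $\mathcal H$ be the space of functions $F$ of the rooted tree and its hidden variables, with squared norm $\Ex(1+d_o)F^2$.

\begin{lemma}\label{lem:corr}
There are $\psi_k\in\mathcal H$, of uniformly bounded norm, such that $\bH\psi_k=0$ for $k\le r$ and $\bH\psi_k=\phi_k^+$ for $k>r$. On each side, $\Ex[\psi_k\mid z_o]$ is a nonnegative multiple of $\phi_k^+(z_o)$. The multiple is positive for $k\le r$.
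\end{lemma}

\begin{proof}
For $k\le r$, take the $k$-th coordinate of $m$. For $k>r$, let $\Gamma$ be the covariance of $\gamma-\hat\gamma$ given $T$. Then $\bH\Gamma=\bI$ and $\Gamma_{ov}=t(v)/(1+a_o)$. Here $t(v)$ is the product of the $t_w$ along the path from $o$ to $v$, excluding $o$. We will set
\begin{equation}\label{eq:psi}
 \psi_k(o)=\sum_v\Gamma_{ov}\,\phi_k^+(z_v).
\end{equation}

We start with two facts:
\begin{equation}\label{eq:flow}
 \sum_{v\in S_j}\theta^jt(v)a_v=a_o,\qquad
 \Ex\sum_{v\in S_j}t(v)^2a_v\to0 .
\end{equation}
The first is (\ref{eq:bp}) iterated. By (\ref{eq:bp}) at finite $R$ and passage to the limit, the second sum is $(1+a_o)^2$ times the variance of $\hat\gamma_o$ given $\gamma$ on the ball of radius $j$. It tends to zero by martingale convergence. It is also at most $a_o\le Cd_o$, since $t(v)\le\theta^j$.

Let $t^\circ(v)$ be the value of $t(v)$ after the descendants of $v$ are deleted. The number $t(v)$ is the coefficient of $\gamma_o$ in the conditional mean of $\gamma_v$ given $\gamma_o$ and the boundary. Restoring the descendants divides this coefficient by $1+\sigma^2a_v$, where $\sigma^2\le1$ is a conditional variance of $\gamma_v$. Hence
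\[
 t^\circ(v)/(1+a_v)\le t(v)\le t^\circ(v).
\]
The subtree below $v$ is independent of the rest of $T$. By Lemma \ref{lem:tree}(b), $a_v/(1+a_v)^2$ has positive mean. So (\ref{eq:flow}) gives, for either side of the root,
\[
 \sup_j\,\Ex\sum_{v\in S_j}\theta^jt^\circ(v)\le C,\qquad
 \Ex\sum_{v\in S_j}t^\circ(v)^2\to0 .
\]
Let $\nu_j$ be the maximum of the last expectation over the two sides. Deleting the descendants of the ancestor at depth $j$ only increases the first $j$ factors, so $\nu_{j+l}\le\nu_j\nu_l$. Thus $\nu_j$ decays exponentially.

Given $T$, the covariance of $\phi_k^+(z_v)$ and $\phi_k^+(z_{v'})$ lies between $0$ and $C\theta_{r+1}^{\dist(v,v')}$. Group the pairs $v,v'\in S_l$ by their last common ancestor $w\in S_{l-j}$, and bound the shared factor by $t^\circ(w)^2$. The branches below $w$ form a Poisson process, so the sum over pairs of distinct branches factorizes in expectation. This gives
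\[
 \Ex\sum_{v,v'\in S_l}t(v)t(v')\,\theta_{r+1}^{\dist(v,v')}
 \le C\sum_{j=0}^l\Big(\frac{\theta_{r+1}}{\theta}\Big)^{2j}\nu_{l-j},
\]
which is exponentially small in $l$. An extra factor $1+d_o$ costs only a constant, since each term depends on at most two of the Poisson many branches at $o$.

So (\ref{eq:psi}) converges in $\mathcal H$, uniformly in $k$. The bound also applies to subsets of the spheres. The convergence in $L^2$ given $T$ is therefore unconditional, and we may apply $\bH$ and $\Ex[\,\cdot\mid z_o]$ term by term. The last claim follows from $\Gamma\ge0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pos}}

Pass to a subsequence along which $(G,|g|)$ has a local limit $(T,\rho)$. Fix $0<\tau_1<\tau_2<1$ with $\tau_1d\theta^2>1$. Give the edges independent uniform times in $[0,1]$, independent of $g$. Edges before $\tau_1$ are \emph{early}, and edges after $\tau_2$ are \emph{late}. Let $\tilde q_v$ be the value $q$ of Lemma \ref{lem:tree} for the early component of $v$. For an edge $uv$, put
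\[
 \omega_{uv}=\Ex\big[\mathbf 1\{uv\text{ late}\}\min(\tilde q_u,\tilde q_v)\mid T\big].
\]
With $c_0=\theta^2/(1+\theta)^2$, we will prove
\begin{equation}\label{eq:gain}
 \liminf_n\Ex\langle g,(\bH+\theta\mA)g\rangle\ge c_0\,\Ex\sum_{v\sim o}\omega_{ov}\rho_o^2 .
\end{equation}
This contains part (a). Writing $\|f\|_+^2=\frac1n\sum_v(1+d_v)|f_v|^2$, we have
\begin{equation}\label{eq:form}
 |\langle f,\bH f'\rangle|\le C\|f\|_+\|f'\|_+ .
\end{equation}
By tameness, truncation and scaling, we may assume $|g_v|\le1$ in the proof of (\ref{eq:gain}).

\smallskip\noindent\textbf{Step 1: one edge.} Let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For $S=\mathrm{diag}(\sigma,\sigma')$ with $0<\sigma,\sigma'\le1$, define
\[
 \Delta(S)=-(S+J/\theta)^{-1}
 =\frac{1}{1-\theta^2\sigma\sigma'}\begin{pmatrix}\theta^2\sigma'&-\theta\\-\theta&\theta^2\sigma\end{pmatrix}.
\]
Then $\bH$ is the identity plus a copy of $\Delta(\bI)$ on each edge. Along the segment from $S$ to $\bI$, the derivative of $\Delta$ is $\Delta(\bI-S)\Delta$, and $\Delta^2\succeq c_0\bI$. Therefore
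\begin{equation}\label{eq:slack}
 \Delta(\bI)-\Delta(S)\succeq c_0\min(1-\sigma,1-\sigma')\,\bI .
\end{equation}

Let $M\succ0$, and suppose that $K=M^{-1}$ has block $S$ on a pair of nodes. Add $\Delta\in\{\Delta(S),\Delta(\bI)\}$ to $M$ on that pair. In both cases the eigenvalues of $S\Delta$ are at least $-\theta/(1+\theta)>-1/2$, so $M$ stays positive definite. Let $W$ consist of the two columns of $K$ for the pair. By the Woodbury formula, $K$ changes by $WZW^T$, where
\[
 Z=-\Delta(\bI+S\Delta)^{-1}=S^{-1}\big[(S^{-1}+\Delta)^{-1}-S\big]S^{-1}.
\]
For $\Delta=\Delta(S)$ we get $Z=\theta J$. The second expression is decreasing in $\Delta$, so in both cases
\begin{equation}\label{eq:Z}
 Z\preceq\theta J .
\end{equation}
If the block of $K$ is only within $O(n^{-1/4})$ of $S$, then positivity persists, and the first expression shows that (\ref{eq:Z}) holds up to $O(n^{-1/4})\bI$.

\smallskip\noindent\textbf{Step 2: the process.} Condition on the sides and hidden variables. Put $\ell=\ln n$, $P_{uv}=\min(\mA_{uv},\ell/n)$ and $N=\lceil\sum_{u<v}P_{uv}\rceil$. We may assume $N=\Theta(n)$, as this holds with high probability. In each of $N$ independent steps, draw the pair $uv$ with probability $P_{uv}/N$, and nothing with the remaining probability. By Poisson approximation, this list can be coupled with the time-ordered edges of $G$, so that they differ in $o(n)$ edges in expectation at any fixed time. Also $\Ex\sum_{u,v}(\mA-P)_{uv}=o(n)$.

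Fix $\delta>0$, and start from $M=(1+\delta)\bI$. Step $t$ has three parts.
\begin{enumerate}
\item Add $(\delta/N)\bI$ to $M$, and call the new inverse $K=K_t$. Let $V$ be the set of nodes with $(K^2)_{vv}\le\ell^2$. Call a pair $uv$ \emph{safe} if $u,v\in V$, $K_{uu},K_{vv}\le1$ and $|K_{uv}|\le n^{-1/4}$.
\item Add $\theta P_t/N$ to $M$, where $P_t$ is $P$ with the unsafe pairs set to zero. Call the new inverse $K'$.
\item Draw the next pair $uv$. If it is safe, add on this pair the matrix $\Delta(\bI)$ when $t\le\tau_2N$, and the matrix $\Delta(\mathrm{diag}(K_{uu},K_{vv}))$ otherwise.
\end{enumerate}
The matrix added in part 2 is supported on $V\times V$ and has operator norm $O(\ell/n)$. The columns of $K$ indexed by $V$ form a matrix of norm at most $\ell\sqrt n$. So for large $n$, part 2 preserves positivity and $K'\preceq2K$. By the Woodbury formula, it changes each column indexed by $V$ by $O(\ell^3/\sqrt n)$ in Euclidean norm. Step 1 thus applies to part 3, and $M\succ0$ throughout.

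\smallskip\noindent\textbf{Step 3: the diagonal hardly increases.} If $D$ is symmetric and $K_1=(K_0^{-1}+D)^{-1}$ with $K_0,K_1\succ0$, then
\[
 K_1=K_0-K_1DK_1-K_1DK_0DK_1\preceq K_0-K_1DK_1 .
\]
Apply this to parts 1 and 2, and apply (\ref{eq:Z}) to part 3. In step $t$, the entry $(M^{-1})_{ww}$ increases by at most
\begin{equation}\label{eq:drift}
 -\frac\delta N(K_t^2)_{ww}+X_{t,w}+Y_{t,w},
\end{equation}
where
\[
 X_{t,w}=2\theta\,\mathbf 1\{uv\text{ safe}\}K'_{wu}K'_{wv}-\frac\theta N(K'P_tK')_{ww},
\]
and $Y_{t,w}\ge0$ satisfies $\sum_wY_{t,w}\le C\ell^2n^{-1/4}$. The $X_{t,w}$ are martingale increments. Sum (\ref{eq:drift}) over $t$ and $w$. The trace of $M^{-1}$ starts below $n$ and stays positive, so
\begin{equation}\label{eq:trace}
 \frac1N\sum_t\Ex\Tr K_t^2\le\frac{2n}{\delta}.
\end{equation}

Let $R_w=\sum_{u\in V}(K'_{wu})^2$. The conditional variance of $X_{t,w}$ is at most $C\ell R_w^2/n^2$. We have $\sum_wR_w\le4n\ell^2$. Since $K'\succeq0$, we also have
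\[
 R_w\le\|K'_{VV}\|_{\mathrm{op}}K'_{ww}\le4\ell\sqrt n\,K_{ww}.
\]
Stop the martingale of $w$ at the first $t$ with $(K_t)_{ww}>1$. The variances of the stopped martingales then sum to $O(\ell^4\sqrt n)$.

By the inequalities of Doob and Markov, there is an exceptional set of nodes, of expected size $o(n)$, outside which the stopped martingale and $\sum_tY_{t,w}$ are uniformly $o(1)$. For a non-exceptional $w$, the entry $(K_t)_{ww}$ stays below $(1+\delta)^{-1}+o(1)$. Its martingale is thus never stopped, and the entry increases by at most $o(1)$ over any time interval.

\smallskip\noindent\textbf{Step 4: almost all edges are safe.} In expectation, exceptional nodes touch $o(n)$ edges. At most $\Tr K_t^2/\ell^2$ nodes lie outside $V$, and each is hit with probability $O(\ell/n)$. By (\ref{eq:trace}), this affects $O(n/(\delta\ell))$ steps in expectation. A pair inside $V$ with $|K_{uv}|>n^{-1/4}$ is drawn with probability $O(\ell^3/\sqrt n)$.

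So the expected number of unsafe draws is $o(n)$. Equivalently, the entries of $P-\frac1N\sum_tP_t$ have expected sum $o(n)$. Test the final $M\succ0$ against $g$, and use (\ref{eq:slack}). Up to an error that vanishes in $L^1$,
\begin{equation}\label{eq:finite}
\begin{split}
 &\langle g,(\bH+\theta\mA)g\rangle\ge-2\delta\\
 &\quad+\frac{c_0}{n}\sum_{uv\text{ late, safe}}\min(1-K_{uu},1-K_{vv})\big(|g_u|^2+|g_v|^2\big).
\end{split}
\end{equation}
In each term, $K$ is taken at the step of that edge.

\smallskip\noindent\textbf{Step 5: a lower bound on $1-K_{vv}$.} By (\ref{eq:trace}), some deterministic $t^*\in[\tau_1N,\tau_2N]$ has $\Ex\Tr K_{t^*}^2\le Cn/\delta$. We choose the fraction $t^*/N$ after averaging over the hidden variables, and assume along a subsequence that it converges. Write $K=K_{t^*}$. Then
\[
 K^{-1}=\bH'+\delta'\bI+\theta P',
\]
where $\bH'$ is (\ref{eq:H}) for the graph of edges added so far, $\delta'>0$, and $0\le P'\le P$ entrywise.

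Take a node $v$ whose $R$-ball in this graph is a tree, and let $F$ be its $(R-1)$-ball. Let $y$ be column $v$ of $(\bH'_{FF}+\delta'\bI)^{-1}$, extended by zero. The matrix $\bH'_{FF}$ is positive definite with nonpositive off-diagonal entries. Hence $y$ is nonnegative and decreases entrywise in $\delta'$. Comparing with $\delta'=0$ gives
\[
 y_v\le1-q_v^R,\qquad(\bH'+\delta'\bI)y=\mathbf 1_v-h,\qquad0\le h\le h_R,
\]
with $q_v^R$ and $h_R$ computed in the current graph. Multiplying $K^{-1}y=\mathbf 1_v-h+\theta P'y$ by row $v$ of $K$, we obtain
\[
 K_{vv}\le1-q_v^R+\sqrt{(K^2)_{vv}}\,\big(|h_R|+\ell|F|/\sqrt n\big).
\]
By Cauchy--Schwarz and Lemma \ref{lem:tree}(a), the expected average of the last term vanishes as $n\to\infty$ and then $R\to\infty$, with $\delta$ fixed.

By (\ref{eq:rec}), removing edges decreases $q_v^R$, so we may replace it by its value in the early graph. By Step 3, the bound persists at all later steps for non-exceptional nodes. Insert it into (\ref{eq:finite}), and average over the edge times given $(G,g)$. Letting $n\to\infty$, then $R\to\infty$, then $\delta\to0$ proves (\ref{eq:gain}).

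\smallskip\noindent\textbf{Step 6: part (b).} Call an edge of $T$ a \emph{backbone} edge if both of its sides are infinite. Consider the property of a rooted tree that $\tilde q_o=0$ for almost all edge times. Finite trees have it, and by (\ref{eq:rec}) it passes to descendant subtrees. Such an inherited property has probability zero or one given survival \cite[Proposition 5.6]{lp}; we apply this to the two-generation process. The probability is zero by Lemma \ref{lem:tree}(b), since $\tau_1d\theta^2>1$.

Hence $\omega>0$ on backbone edges, and (\ref{eq:gain}) gives $\rho=0$ at their endpoints. An infinite $T$ almost surely has a backbone edge. It follows that the remaining nodes form finite components.

Next apply part (a) to $g+\lambda f$, where $f_v$ is the unit vector in the direction of $(\bH g)_v$, or zero if this vanishes. Letting $\lambda\to0$ from both sides gives $\Ex\langle f,(\bH+\theta\mA)g\rangle\to0$. Since $\mA g\to0$, the expected average of $|(\bH g)_v|$ tends to zero. By the triangle inequality, $\bH\rho\le0$ at every node of the limit.

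For a finite component $F$ as above, $\rho$ vanishes on the neighbors of $F$. Thus $\rho_F^T\bH_{FF}\rho_F\le0$, which forces $\rho_F=0$. So $\rho=0$ everywhere, and tameness gives $\Ex\|g\|^2\to0$. \qed

\subsection{Embeddings with small loss}

To evaluate the $\psi_k$ on $G$, approximate them in $\mathcal H$ by bounded functions of finite balls. For $k\le r$ we use the coordinates of $m^R$. Let the accuracy, and the number $k(n)$ of modes kept, grow slowly with $n$. We denote the resulting functions on $G$ again by $\psi_k$ and $m$.

If the growth is slow enough, the following hold on an event of probability tending to one, with total error $o(1)$ over all $k\le k(n)$.
\begin{itemize}
\item The inner products among the $\psi_k$, the $\phi_k^\pm$ and the indicators of the two sides agree with their values on $T$, and the norms $\|\psi_k\|_+$ are bounded.
\item The equations for $\bH\psi_k$ hold in the norm dual to $\|\cdot\|_+$. Here we use that (\ref{eq:form}) also holds on $T$, by unimodularity.
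\item The part of $\mA$ due to modes beyond $k(n)$ has Frobenius norm $o(1)$. Also $\|\mA\|_F\le C_0$ and $\frac1n\sum_vd_v^4\le C$.
\end{itemize}

\begin{proposition}\label{pro:rigid}
For any sequence of feasible embeddings, the negative part of $Q(\emb)$ tends to zero in probability. If $Q(\emb)\to0$ in probability, then so does
\[
 \min_{\mathbf B\in\Real^{p\times r}}\frac1n\sum_v|e_v-\mathbf Bm_v|^2 .
\]
\end{proposition}

\begin{proof}
Set $\emb=0$ outside the event above. Let $\chi_k=\Ex[\psi_k\phi_k^+]\ge0$, $\lambda_k=d\theta\theta_k$ and $\beta_k=\frac1n\sum_v\phi_k^+(z_v)e_v\in\Real^p$. Then $\sum_k|\beta_k|^2\le C$, where all sums run over $k\le k(n)$. Define
\[
 b_k=\begin{cases}\beta_k/\chi_k,&k\le r,\\ \lambda_k\beta_k/(1+\lambda_k\chi_k),&k>r,\end{cases}
 \qquad g_v=e_v-\sum_k\psi_k(v)b_k .
\]
The sequence $\emb$ is tame by H\"older's inequality. So is $g$, because $|e_v-g_v|^2\le C\sum_k\theta_k^2\psi_k(v)^2$ and $\sum_k\theta_k^2<\infty$.

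Let $\zeta_k^\pm=\frac1n\sum_v\phi_k^\pm(z_v)g_v$. Let $y_U$ and $y_I$ be the sums of $g_v/n$ over users and over items. By Lemma \ref{lem:corr}, $\bar e=y_U+y_I+o(1)$, and $\zeta_k^+=\beta_k-\chi_kb_k$ up to a total error $o(1)$. To the same accuracy, $\zeta_k^+=0$ for $k\le r$, and $b_k=\lambda_k\zeta_k^+$ for $k>r$.

The equations for $\bH\psi_k$ give
\[
 \langle\emb,\bH\emb\rangle=\langle g,\bH g\rangle+\sum_{k>r}\big(2\lambda_k|\zeta_k^+|^2+\chi_k|b_k|^2\big)+o(1),
\]
while (\ref{eq:svd}) gives
\[
 \theta\langle g,\mA g\rangle=2\theta c\,y_U^Ty_I+\sum_k\lambda_k\big(|\zeta_k^+|^2-|\zeta_k^-|^2\big)+o(1).
\]
Adding $\theta c|\bar e|^2$ to the first identity and using the second, we get
\begin{equation}\label{eq:split}
\begin{split}
 Q(\emb)\ge{}&\langle g,(\bH+\theta\mA)g\rangle+\theta c\big(|y_U|^2+|y_I|^2\big)\\
 &+\sum_k\lambda_k\big(|\zeta_k^+|^2+|\zeta_k^-|^2\big)-o(1).
\end{split}
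\end{equation}
Lemma \ref{lem:pos}(a) now yields $\liminf\Ex Q(\emb)\ge0$. Applying this to $\emb\,\mathbf 1\{Q(\emb)<0\}$ proves the first claim.

For the second claim, discard another event of vanishing probability, so that $Q(\emb)\le o(1)$ surely. Then each term on the right of (\ref{eq:split}) has expectation tending to zero. In particular $\mA g\to0$, and $\sum_{k>r}\psi_kb_k\to0$, in mean square. Lemma \ref{lem:pos}(b) gives $g\to0$. Take $\mathbf B=(b_1,\dots,b_r)$.
\end{proof}

\subsection{Proof of Theorem \ref{the:main}}

Pad $m^R/\sqrt{\bar q}$ with zeros to dimension $p$. By Lemma \ref{lem:tree}(c), it is feasible with high probability for large $R$. As $n\to\infty$ and then $R\to\infty$, its value of $Q$ tends to $0$ and its value of $\Omega$ tends to $-r$. So $\min\gcl\le-\varepsilon r+o(1)$ in probability. This proves the first assertion.

Let $\emb$ be $\varepsilon$-trained. Feasibility gives $\Omega\ge-2\sqrt B$. Together with the first claim of Proposition \ref{pro:rigid}, this shows that with high probability
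\[
 -\varepsilon^2\le Q(\emb)\le2\varepsilon\sqrt B+\varepsilon^2,\qquad\Omega(\emb)\le-r+2\varepsilon .
\]
Suppose (\ref{eq:main}) fails. Then it fails along some $\varepsilon_j\to0$ and $R_j\to\infty$, with $n_j$ as large as we wish. We can thus arrange that, in probability, $Q\to0$, $\Omega\le-r+o(1)$ and $\|m^{R_j}-m\|\to0$.

Proposition \ref{pro:rigid} gives $e_v=\mathbf Bm_v$ up to a vanishing mean square error. Since $\frac1n\sum_vm_vm_v^T\to\bar q\,\bI_r$,
\[
 \Omega(\emb)=\|\bar q\,\mathbf B^T\mathbf B-\bI_r\|_F^2-r+o(1).
\]
Hence $\bar q\,\mathbf B^T\mathbf B\to\bI_r$. By the polar decomposition, $\sqrt{\bar q}\,\mathbf B$ approaches an isometry. The quantity in (\ref{eq:main}) is uniformly integrable, so we reach a contradiction.

For (\ref{eq:risk}), we may now replace $s_{ui}$ by $(m_u^R)^Tm_i^R$. The balls around $u$ and $i$ converge to independent trees. By Lemma \ref{lem:tree}(c),
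\[
 \Ex(m_u^Tm_i-x_u^Tx_i)^2=rq_Uq_I-2rq_Uq_I+r . \qed
\]

\subsection{Proofs of Theorems \ref{the:lower} and \ref{the:bayes}}

Throughout, we also condition on the chosen pair $(u,i)$. With high probability the $R$-balls of $u$ and $i$ are disjoint trees. Let $F$ be the union of their $(R-1)$-balls. Let $\mathcal O$ consist of $G$, the sides, and all $x_w$ with $w\notin F$.

Given $\mathcal O$, the law of $x_F$ is proportional to $\Psi(x_F)\,\pi(dx_F)$. Here $\pi$ is proportional to the Gaussian prior times $\kappa$ on each edge touching $F$, and
\[
 \Psi=\prod_{\text{edges}}\min\Big(1,\frac{n}{c\kappa}\Big)\prod_{\text{non-edges}}\Big(1-\frac{c\kappa}{n}\Big)_+ .
\]
The products are over user-item pairs touching $F$. The measure $\pi$ is the posterior of the Gaussian chain on the two trees. Under it, $x_u$ and $x_i$ are independent, with laws $N(m_v^R,(1-q_v^R)\bI_r)$ for $v=u,i$. Here $m^R$ is taken without the norm cutoff, whose effect vanishes as $R\to\infty$.

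We have $0\le\Psi\le1$. The uniform law of large numbers applies to $\kappa(x,\cdot)$ for $x$ in a compact set. So, uniformly on compact sets and in probability, $\Psi$ converges to the positive constant $\exp(-f_Ud_U-f_Id_I)$, where $f_U$ and $f_I$ count the users and items in $F$. The size of $F$ and the boundary values are tight. Thus the posterior approaches $\pi$ in total variation, in probability.

Both $x_u^Tx_i$ and $\kappa_{ui}$ are square integrable. By truncation, as $n\to\infty$,
\begin{align}
 \Ex[x_u^Tx_i\mid\mathcal O]-(m_u^R)^Tm_i^R&\to0,\label{eq:or1}\\
 \Ex[\kappa_{ui}\mid\mathcal O]-\Phi(m_u^R,m_i^R,q_u^R,q_i^R)&\to0\label{eq:or2}
\end{align}
in probability. For (\ref{eq:or2}) we used that the Gaussian integral of (\ref{eq:mehler}) under $\pi$ is (\ref{eq:readout}).

Any score is a function of $\mathcal O$. By (\ref{eq:or1}) and bounded fourth moments,
\[
 \mathrm{Risk}(s)\ge r-\Ex\big(\Ex[x_u^Tx_i\mid\mathcal O]^2\big)\to r-r\,\Ex q_u^R\,\Ex q_i^R .
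\]
Letting $R\to\infty$ proves the first claim of Theorem \ref{the:lower}. With (\ref{eq:risk}), it also proves Theorem \ref{the:bayes}(a).

The function $\Phi$ is continuous and invariant under isometries. So (\ref{eq:main}) and (\ref{eq:or2}) give $\Ex[\kappa_{ui}\mid\mathcal O]-\hat\kappa_{ui}\to0$ in probability. The first term is uniformly integrable, and the second is a function of $G$. Truncate both at a large level and take conditional expectations given $G$. This proves Theorem \ref{the:bayes}(b). If $d\theta^2\le1$, then $m=0$ and $q=0$, and the same argument gives $\Ex[\kappa_{ui}\mid G]\to1$ in $L^1$. Every score then has $\mathrm{AUC}\to1/2$.

Finally, put $Y_{ui}=\Ex[\kappa_{ui}\mid G]$. Symmetrizing in $i$ and $j$ gives
\[
 \mathrm{AUC}(s)=\tfrac12+\tfrac14\Ex\big[(Y_{ui}-Y_{uj})\operatorname{sign}(s_{ui}-s_{uj})\big],
\]
which is maximized by $s=Y$. Where the signs for $Y$ and $\hat\kappa$ differ,
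\[
 |Y_{ui}-Y_{uj}|\le|Y_{ui}-\hat\kappa_{ui}|+|Y_{uj}-\hat\kappa_{uj}| .
\]
Part (c) follows from part (b) and the uniform integrability of $Y$. \qed

\subsection{Proof of Theorem \ref{the:bpr}}

Taylor's formula gives $-y\le f_\tau(y)\le-y+y^2/(4\tau)$. If $f_\tau(y)$ is replaced by $-y$, the first two terms of (\ref{eq:bpr}) become
\[
 \langle\emb,\bH\emb\rangle+\frac{2\theta}{(1-\theta^2)n}\sum_{u\text{ user}}d_u\,e_u^T\bar e_I .
\]
With high probability, the last term is at most $C|\bar e_I|$ in absolute value, for all feasible $\emb$. Also $|\bar e|^2\le|\bar e_U|^2+|\bar e_I|^2$. So for $\mu\ge2\theta c$,
\[
 \bpr\ge\gcl+\frac\mu2|\bar e_I|^2-C|\bar e_I|\ge\gcl-\frac{C^2}{2\mu}.
\]
Take $\mu$ large enough that $C^2/(2\mu)\le\varepsilon^2/2$.

Now evaluate $\bpr$ at $m^R/\sqrt{\bar q}$. As $n\to\infty$ and then $R\to\infty$, its means on both sides vanish, and its linearized loss tends to $-\varepsilon r$. Fix $R$ so that this embedding is feasible and its linearized loss is at most $-\varepsilon r+\varepsilon^2/4$, with high probability. Its rows are bounded, so the Taylor remainder is $O(1/\tau)$. For large $\tau$ we get $\min\bpr\le-\varepsilon r+\varepsilon^2/2$.

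Every minimizer of $\bpr$ therefore has $\gcl\le-\varepsilon r+\varepsilon^2$ with high probability. The remaining claims follow from Theorems \ref{the:main} and \ref{the:bayes}. \qed

\end{document}
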